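# Direct Change Estimation in Ising Models for Any Norm, without Density Ratio Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the difference $\delta^*$ between two $p$-dimensional Ising models from $n_1$ and $n_2$ samples, when an arbitrary norm describes the structure of $\delta^*$. The known guarantee for general norms assumes a light-tailed density ratio, which at high temperature forces $\|\delta^*\|_F=O(1)$. We remove this assumption whenever the absolute row sums of both interaction matrices are at most $\alpha<1$. Both models may be dense. For every norm, our estimator has error $O\big((w+\|\delta^*\|_F\sqrt{\log p})/\sqrt{\min(n_1,n_2)}\big)$, where $w$ is the Gaussian width of the descent cone. A polynomial-time version covers low rank, group sparsity and sparsity in any orthonormal basis. The threshold $\alpha=1$ is sharp. A bounded change in a known two-dimensional subspace can be learned from $O(\log p)$ samples below it, and can require $\Omega(\sqrt p)$ samples above it.

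## 1 Introduction

Two networks can each be too complex to learn while their difference is simple. Given independent samples from Ising models with parameters $\theta_1$ and $\theta_2$, we want to estimate $\delta^*=\theta_1-\theta_2$ at a cost governed by the structure of $\delta^*$. This structure need not be sparsity. A low-rank change, for example, can alter every edge. Throughout, $n=\min(n_1,n_2)$.

Fazayeli and Banerjee [1] treat an arbitrary norm $R$. Their main theorem bounds the error of a regularized density ratio estimator by $O(\Psi\,w(\Omega_R)/\sqrt n)$. Here $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$, and $\Psi$ is a norm compatibility constant. They assume a sub-Gaussian density ratio, a bounded Hessian and an isotropic sub-Gaussian design. The first assumption is restrictive. At high temperature the second moment of the ratio is at least $\exp(c\|\delta^*\|_F^2)$ (Remark 1), so only changes of bounded total size are covered.

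**Related Work:** The density ratio approach is due to Liu et al. [2, 3]. Kim, Liu and Kolar [4] extended it to inference, still under regularity conditions on the ratio. Gangrade, Nazer and Saligrama [5] showed that the constants in such results must depend on the individual models. Cai et al. [6] test entrywise differences using separate fits, and Kim and Park [7] study transfer to a sparse target model. Learners for models with bounded row sums [8, 9] give entrywise guarantees, whose errors accumulate when many edges change. For Gaussian models, Zhao, Cai and Li [10] avoid the ratio through an exact identity between covariance and precision matrices, which fails for Ising interactions. We know of no guarantee for general norms in Ising models without a density ratio assumption.

**Our Contributions:** We assume only that both models have absolute row sums at most $\alpha<1$ (Dobrushin's condition).

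1. For every norm we obtain error $O((w+\|\delta^*\|_F\sqrt{\log p})/\sqrt n)$ once $n\gtrsim w^2+\log p$ (Theorem 3). None of the three assumptions of [1] is needed, and $w\le\Psi\,w(\Omega_R)$ always holds. The estimator needs no knowledge of $w$, $R(\delta^*)$ or $\|\delta^*\|_F$.
2. We give a polynomial-time estimator for the usual atomic norms (Theorem 4). Its rate is minimax optimal for low-rank changes (Theorem 5).
3. The condition on row sums, which [1] does not impose, cannot be relaxed to any $\alpha>1$. Some dependence on $\|\delta^*\|_F$ is also necessary (Theorem 6).

The main new ingredient is an approximate Ising counterpart of the Gaussian identity (Theorem 2). It holds even when our estimates of the individual models are inconsistent in operator norm.

Several tools are borrowed. Our pair score is a form of the doubly robust odds ratio score [11, 12], and our product correction follows the idea of higher-order influence functions [13]. Selection from local packings goes back to Le Cam and Birgé; we use a multiscale form as in [14], with Lepski's method [15]. Summability of correlations under Dobrushin's condition is classical [16, 17], and we prove the version we need.

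Section 2 defines the estimators, Section 3 states the guarantees, and Section 4 concludes. Proofs are in the Appendix.

## 2 Generalized Direct Change Estimation

### 2.1 Ising Model

Let $p\ge3$, and let $\mathbb S$ be the space of symmetric $p\times p$ matrices with zero diagonal. For $\theta\in\mathbb S$ put
$$P_\theta(x)\propto\exp(x^T\theta x/2),\quad x\in\{\pm1\}^p,\qquad \Sigma(\theta)=E_\theta\,xx^T .$$
Let $\Theta_\alpha=\{\theta\in\mathbb S:\max_i\sum_j|\theta_{ij}|\le\alpha\}$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $|M|_\infty$ for the largest absolute entry, $M_i$ for row $i$, and $\circ$ for the entrywise product. The map $\Pi$ sets the diagonal to zero. Distances between matrices are Frobenius distances. Constants $C,c>0$ depend only on $\alpha$.

### 2.2 Estimating Function

Fix a confidence parameter $u\ge1$ and put
$$\tau=C_0\sqrt{(\log p+u)/n},$$
with $C_0\ge1$ a large constant. From $\lfloor n/2\rfloor$ samples of each model, Lemma 1 below gives pilots $\hat\theta_k$ with $|\hat\theta_k-\theta_k|_\infty\le\tau$. The candidate changes form the polytope
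$$\mathcal B=\{\vartheta_1-\vartheta_2:\ \vartheta_k\in\Theta_\alpha,\ |\vartheta_k-\hat\theta_k|_\infty\le\tau\}.$$
For each $d\in\mathcal B$, fix one representing pair $(\vartheta_1,\vartheta_2)$ by linear programming.

Define the pair score $\psi^\vartheta(x)\in\mathbb S$ by
$$\psi^\vartheta_{ij}(x)=\frac{x_ix_j}{4P_\vartheta(x_i,x_j\mid x_{-ij})},\qquad i\ne j.$$
Let $\hat T_k$ be the average of $\psi^{\vartheta_k}$ over $m$ fresh samples from model $k$, and let $S_k=\Sigma(\vartheta_k)$. Our estimating function is
$$\hat G(d)=S_1\,\Pi\big[\hat T_1-\hat T_2-\hat T_1(S_1-S_2)\hat T_2\big]\,S_2.\tag{1}$$
The two samples are independent, so $G(d)=E\hat G(d)$ is given by (1) with $T_k=E\hat T_k$ in place of $\hat T_k$.

Each $\hat T_k$ estimates $\theta_k-\vartheta_k$ with a quadratic bias. The product term in (1) cancels the leading part of the difference between the two biases.

### 2.3 Optimization

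Let $R$ be a norm on $\mathbb S$. With $\mathsf g$ standard Gaussian on $\mathbb S$, the width of the descent cone at $d$ is
$$w_R(d)=E\sup\big\{\langle \mathsf g,U\rangle:\ \|U\|_F\le1,\ R(d+tU)\le R(d)\text{ for some }t>0\big\}.$$
The constants $L,L',c_1,C_1$ below are chosen in Appendix D, and $\nu$ comes from Theorem 2. If a procedure has no valid output, it returns $0$.

**Algorithm 1 (any norm).** Use one batch of $m=\lfloor n/2\rfloor$ fresh samples per model. For each $q\in\{u,2u,4u,\dots\}$ with $q\le c_1n$, do the following.

1. For each $r$, fix a maximal $r$-separated subset $\mathcal N_r$ of $\mathcal B_q=\{d\in\mathcal B:w_R(d)^2\le q\}$. Start from any $d\in\mathcal B$ and $r=4\sqrt p$.
2. While $r\ge L'(\sqrt{q/n}+\tau\|d\|_F)$, let $\mathcal M$ be the set of points of $\mathcal N_r$ within $3Lr$ of $d$. Replace $d$ by a minimizer over $\mathcal M$ of
$$\Phi(d')=\max_{d''\in\mathcal M\setminus\{d'\}}\frac{\langle\hat G(d'),d''-d'\rangle}{\|d''-d'\|_F},$$
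and halve $r$.
3. Let $I_q$ be the ball with center $d$ and radius $2Lr$. If some $\mathcal M$ was empty, let $I_q=\emptyset$.

Output a point of $\bigcap_{q\ge\hat q}I_q$, where $\hat q$ is the smallest value for which this intersection is nonempty.

**Algorithm 2 (proximal steps).** Suppose that

> (A) the unit ball of $R$ lies in the convex hull of at most $e^D$ matrices of Frobenius norm at most $2$.

Let $J=\lceil C_1\log n\rceil$, and let $d_J$ be the point of $\mathcal B$ nearest to $0$. For $j=J,\dots,1$, compute $\hat G(d_j)$ from $m_j=\lfloor n/(4j^2)\rfloor$ fresh samples per model, and set
$$d_{j-1}=\arg\min_{d\in\mathcal B}\ \frac\nu2\Big\|d-d_j-\frac{\hat G(d_j)}\nu\Big\|_F^2+\lambda_jR(d),\qquad \lambda_j=C_1j^7\sqrt{\frac{D+u}n}\Big(1+\frac{\|d_j\|_F}{\sqrt n}\Big).$$
Output $d_0$. Note that $\sum_jm_j<n/2$.

### 2.4 Regularization Function

Let $\Psi$ be the larger of $1$ and the supremum of $R(\Delta)/\|\Delta\|_F$ over the error set
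$$E_r=\{\Delta\ne0:\ R(\delta^*+\Delta)\le R(\delta^*)+R(\Delta)/2\}.$$
The following bounds on $\Psi$ are standard [18]. The values of $D$ follow by taking nets of spheres.

| Structure of $\delta^*$ | Norm | $D$ | $\Psi$ at most |
|---|---|---|---|
| $s$-sparse in an orthonormal basis of $\mathbb S$ | $\ell_1$ in that basis | $2\log p$ | $4\sqrt s$ |
| $s$ of $N_G$ disjoint groups of size at most $b$ | group norm | $\log N_G+b\log5$ | $4\sqrt s$ |
| rank $k$ | nuclear norm | $Cp$ | $4\sqrt{2k}$ |

A perturbation of $k$ nodes has rank at most $2k$, so the last row covers it.

For a $k$-dimensional subspace with projection $\mathsf P$, take $R(d)=\|\mathsf Pd\|_F+p\|d-\mathsf Pd\|_F$. At points of the subspace, descent directions satisfy $p\|U-\mathsf PU\|_F\le\|U\|_F$. Hence $w_R\le\sqrt k+1$ there.

## 3 Statistical Recovery for Generalized Direct Change Estimation

### 3.1 Background and Assumption

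Except in Theorem 6(a), we assume that $\theta_1,\theta_2\in\Theta_\alpha$ for a known $\alpha\in(0,1)$. Write $\Sigma_k=\Sigma(\theta_k)$.

**Lemma 1.** *If $n\ge C(\log p+u)$, a polynomial-time procedure using $\lfloor n/2\rfloor$ samples from $P_\theta$, $\theta\in\Theta_\alpha$, achieves $|\hat\theta-\theta|_\infty\le\tau$ with probability at least $1-Ce^{-u}$.*

**Lemma 2.** $c\|\delta^*\|_F^2\le KL(P_{\theta_1}\|P_{\theta_2})\le C\|\delta^*\|_F^2$.

**Remark 1.** By Jensen's inequality and Lemma 2, $E_{\theta_2}(P_{\theta_1}/P_{\theta_2})^2\ge\exp(c\|\delta^*\|_F^2)$. On $\Theta_\alpha$, the density ratio assumption of [1] therefore implies $\|\delta^*\|_F=O(1)$.

### 3.2 Bounds on the Regularization Parameter

The following noise bound determines $\lambda_j$. It is linear in the size of the change.

**Theorem 1.** *Fix $\vartheta_1,\vartheta_2\in\Theta_\alpha$ with difference $d$, a matrix $U$, and $q\ge1$. With probability at least $1-Ce^{-q}$,*
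$$|\langle U,\hat G(d)-G(d)\rangle|\le C\sqrt{\frac qm}\Big(1+\frac qm\Big)^{3/2}\Big(1+\frac{\|d\|_F}{\sqrt m}\Big)\|U\|_F .$$

### 3.3 Curvature Condition

The next result takes the place of restricted strong convexity.

**Theorem 2.** *The map $\mathcal HV=\Sigma_1V\Sigma_2$ is self-adjoint on $\mathbb R^{p\times p}$, with spectrum in an interval $[\mu,\nu]\subset(0,\infty)$ that depends only on $\alpha$. Let $\tau\le1$, and let $\vartheta_k\in\Theta_\alpha$ satisfy $|\vartheta_k-\theta_k|_\infty\le2\tau$. Then $d=\vartheta_1-\vartheta_2$ satisfies*
$$\|G(d)-\mathcal H(\delta^*-d)\|_F\le C\tau\|\delta^*\|_F+C\sqrt\tau\,\|\delta^*-d\|_F .$$

### 3.4 Statistical Recovery

**Theorem 3 (main theorem).** *Let $R$ be any norm and $w=w_R(\delta^*)$. If $n\ge C(w^2+\log p+u)$, then with probability at least $1-Ce^{-u}$, Algorithm 1 satisfies*
$$\|\hat\delta-\delta^*\|_F\le C\,\frac{w+\sqrt u+\|\delta^*\|_F\sqrt{\log p+u}}{\sqrt{\min(n_1,n_2)}}.$$

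Unit descent directions lie in $\Psi\,\Omega_R$, so $w\le\Psi\,w(\Omega_R)$. For the pairs in $\Theta_\alpha$ covered by [1], and fixed $u$, our bound is $O((w+\sqrt{\log p})/\sqrt n)$. This is no larger in order than the bound of [1] whenever $\Psi\,w(\Omega_R)\gtrsim\sqrt{\log p}$. Theorem 3 also covers all larger changes.

**Theorem 4.** *Assume (A) and $n\ge C(\Psi^2(D+u)+\log p)$. With probability at least $1-Ce^{-u}$, Algorithm 2 satisfies*
$$\|\hat\delta-\delta^*\|_F\le C\,\frac{\Psi\sqrt{D+u}+\|\delta^*\|_F\sqrt{\log p+u}}{\sqrt{\min(n_1,n_2)}}.$$
*For the norms in the table, it runs in randomized polynomial time.*

The first two corollaries use Theorem 4 with $u=\log p$. The third uses Theorem 3 with fixed $u$.

**Corollary 1.** *Suppose $\delta^*$ is $s$-sparse, with bounded coefficients, in any known orthonormal basis. For $n\ge Cs\log p$, the error is $O(\sqrt{s\log p/n})$.*

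**Corollary 2.** *Suppose $\delta^*$ has rank at most $k$. For $n\ge Ckp$, the error is $O(\sqrt{kp/n})$.* Indeed, $\|\delta^*\|\le2$ gives $\|\delta^*\|_F^2\le4k$.

**Corollary 3.** *Suppose $\delta^*$ lies in a known $k$-dimensional subspace. For $n\ge C(k+\log p)$, the error is $O\big(\sqrt{(k+\|\delta^*\|_F^2\log p)/n}\big)$.*

For example, suppose the change is constant on the blocks formed by $k$ known communities. The row sum bound gives $\|\delta^*\|_F^2\le Ck$, so $O(k^2+k\log p)$ samples suffice for any fixed accuracy. Here every edge may change, and the second moment of the density ratio can be $e^{\Omega(k)}$.

### 3.5 Lower Bounds

**Theorem 5.** *Suppose a cone in $\mathbb S$ contains at least $e^D$ matrices, $D\ge3$, with Frobenius norms at most $1$, mutual distances at least $c_0$, and absolute row sums at most $\omega$. Let $n\ge\omega^2D$. Every estimator has error at least $cc_0\sqrt{D/n}$, with probability at least $1/2$, for some pair in $\Theta_\alpha$ whose difference lies in the cone and has norm at most $\sqrt{D/n}$.*

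One can always take $\omega=\sqrt p$. For rank $2\le k\le p$ and large $p$, one can take $\omega=1$ and $D\asymp kp$. Thus Corollary 2 is minimax optimal throughout its range of $n$.

**Theorem 6.** *Let $2\le k\le p/3$. In each case below there is a two-dimensional subspace with the following property. Every estimator has error at least $c\min\{1,\sqrt k/(n_1+n_2)\}$, with probability at least $1/4$, for some pair in $\Theta_\alpha$ whose difference lies in the subspace and obeys the stated bound.*

*(a) $\alpha>1$ and $\|\delta^*\|_F\le3$.*

*(b) $0<\alpha<1$ and $\|\delta^*\|_F\le\sqrt k$.*

With $k=\lfloor p/3\rfloor$, part (a) shows that no estimator satisfies Theorem 3 for any $\alpha>1$. Part (b) shows that the Gaussian width alone cannot control the error, even for small $\alpha$.

## 4 Conclusion

Under Dobrushin's condition, a change with any norm structure can be estimated at the Gaussian width rate, up to a relative error $\sqrt{\log p/n}$, however little the two distributions overlap. The constant $1$ in that condition is optimal. We have not determined the exact dependence on $\|\delta^*\|_F$: for equal sample sizes, a gap remains between $\min\{1,\|\delta^*\|_F/n\}$ and $\|\delta^*\|_F\sqrt{\log p/n}$. We also do not treat $\alpha=1$, and we make no efficiency claim for Algorithm 1.

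# Appendix

## A Background and Preliminaries

Let $\partial_if=(f|_{x_i=1}-f|_{x_i=-1})/2$, and let $\partial_A$ be the product of these operators over $i\in A$. For a vector function $a$, write $\tilde a=a-Ea$ and $(J_a)_{ik}=\partial_ka_i$. Odd functions have mean zero. The discrete product rule gives
$$\nabla(a^TUb)=J_a^TUb+J_b^TU^Ta-2x\circ\operatorname{diag}(J_a^TUJ_b).\tag{2}$$

We use two published inequalities. For $\theta\in\Theta_\alpha$, Proposition 1.1 of [19] and the Poincaré inequality it implies give
$$\|f-Ef\|_{L_q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L_q},\qquad q\ge2.\tag{3}$$
By [20], if $Ee^{\langle v,z\rangle}\le e^{C\|v\|^2}$ for all $v$, then for any fixed matrix $B$, with probability at least $1-e^{-t}$,
$$\|Bz\|\le C(\|B\|_F+\sqrt t\,\|B\|).\tag{4}$$

**Lemma 3.** *Let $M$ be a deterministic matrix with nonnegative entries and $\|M\|\le3$. Suppose $|\partial_ka_i|\le\gamma_i(x)M_{ik}$ and $|\partial_kb_i|\le\gamma'_i(x)M_{ik}$. For $q\ge2$, let $\sigma=\max_i\|\gamma_i\|_{L_{2q}}$ and $\sigma'=\max_i\|\gamma'_i\|_{L_{2q}}$. Then*
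$$\|\langle v,\tilde a\rangle\|_{L_{2q}}\le C\sqrt q\,\sigma\|v\|,\qquad \|\tilde a^TU\tilde b-E\tilde a^TU\tilde b\|_{L_q}\le Cq\,\sigma\sigma'\|U\|_F .$$

*Proof.* The first bound follows from $\|J_a^Tv\|\le3\|\gamma\circ v\|$, (3) and Minkowski's inequality. By (2), the gradient of the bilinear form has norm at most
$$3\|\gamma\circ U\tilde b\|+3\|\gamma'\circ U^T\tilde a\|+18\|\operatorname{diag}(\gamma)\,U\operatorname{diag}(\gamma')\|_F .$$
By Minkowski, Cauchy–Schwarz and the first bound, this has $L_q$ norm at most $C\sqrt q\,\sigma\sigma'\|U\|_F$. Apply (3). ∎

**Lemma 4.** *For $\theta\in\Theta_\alpha$, the joint cumulants of the spins satisfy $\max_i\sum_{i_1,\dots,i_l}|\kappa_{ii_1\dots i_l}|\le C_l$. Moreover, $cI\preceq\Sigma(\theta)\preceq CI$.*

*Proof.* Put $[f]_k=\sum_{|A|=k}\|\partial_Af\|_\infty$ and $\|f\|_{(l)}=\sum_{k=0}^l[f]_k$. With $\mathrm{av}_B$ denoting the uniform average over the coordinates in $B$,
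$$\partial_A(ff')=\sum_{B\subseteq A}(\partial_B\,\mathrm{av}_{A\setminus B}f)(\partial_{A\setminus B}\,\mathrm{av}_Bf').$$
Hence $\|\cdot\|_{(l)}$ is submultiplicative. For smooth $\varphi$ we have
$$\|\partial_A\varphi((\theta x)_i)\|_\infty\le\|\varphi^{(|A|)}\|_\infty\prod_{j\in A}|\theta_{ij}|.$$
In particular, $t_i=\tanh((\theta x)_i)$ satisfies $[t_i]_1\le\alpha$ and $[t_i]_k\le C_k$.

Let $E_if=f+(t_i-x_i)\partial_if$ be the conditional expectation given $x_{-i}$. If $i\in A$, then $\partial_AE_if=0$. If $i\notin A$, the terms with no derivative on $t_i$ form a convex combination of values of $\partial_Af$, so
$$\|\partial_AE_if\|_\infty\le\|\partial_Af\|_\infty+\sum_{\emptyset\ne B\subseteq A}\|\partial_Bt_i\|_\infty\|\partial_{(A\setminus B)\cup\{i\}}f\|_\infty .$$
Summing over $A$ and $i$, the Glauber operator $K=p^{-1}\sum_iE_i$ satisfies, for $k\ge1$,
$$[Kf]_k\le\Big(1-\frac{1-\alpha}p\Big)[f]_k+\frac{C_k}p\sum_{1\le j<k}[f]_j .$$
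Let $F=p^{-1}\sum_{t\ge0}(K^tf-Ef)$. Summing the last inequality along the iterates and inducting on $k$ gives $[F]_k\le C_k\|f\|_{(k)}$. Thus $\sum_i\|\partial_iF\|_{(l-1)}\le C_l\|f\|_{(l)}$. Also $f-Ef=\sum_i(x_i-t_i)\partial_iF$.

Let $E_z$ be the expectation with an added external field $z$. Then
$$E_zf-Ef=\sum_iE_z\big[\big(\tanh((\theta x)_i+z_i)-t_i\big)\partial_iF\big].$$
Let $N_l(f)$ be the sum of the absolute values of all order-$l$ partial derivatives of $E_zf$ at $z=0$. At least one derivative must fall on the explicit $z_i$, so
$$N_l(f)\le\sum_i\sum_{j=1}^l\binom lj N_{l-j}\big(\tanh^{(j)}((\theta x)_i)\,\partial_iF\big).$$
Induction from $N_0(f)\le\|f\|_\infty$ gives $N_l(f)\le C_l\|f\|_{(l)}$. Taking $f=x_i$ proves the cumulant bound, and hence $\Sigma\preceq CI$.

Finally, $g_i=x_i/(2P_\theta(x_i\mid x_{-i}))$ is odd and satisfies $E\,gx^T=I$. Lemma 3 and Cauchy–Schwarz give $\|v\|^4\le C\|v\|^2\,v^T\Sigma v$. ∎

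**Score identities.** For $W\in\mathbb S$ and a vector $\rho$, define
$$\Lambda(W,\rho)_{ij}=\tfrac14\rho_i\rho_j\big[\sinh4W_{ij}+x_ix_j(\cosh4W_{ij}-1)\big].$$
Put $a_i=e^{-2x_i(\vartheta x)_i}$ and $g_i=x_i(1+a_i)/2$. The reciprocal of $P_\vartheta(x_i,x_j\mid x_{-ij})$ is $1+a_i+a_j+a_ia_je^{4\vartheta_{ij}x_ix_j}$. Therefore
$$\psi^\vartheta=\Pi(gg^T)+\Lambda(\vartheta,a),\qquad E_\vartheta[\psi^\vartheta_{ij}F]=E_\vartheta[\partial_i\partial_jF]\quad\text{for every }F.\tag{5}$$
Now let $W=\theta-\vartheta$, $h=Wx$, $\rho_i=e^{-2x_ih_i}$ and $\eta_i=x_i(1-\rho_i)/2$. Taking $F=e^{x^TWx/2}$ in (5) gives $E_\theta\psi^\vartheta_{ij}=E_\theta[\partial_i\partial_jF/F]$, that is,
$$E_\theta\psi^\vartheta=E_\theta\big[\Pi(\eta\eta^T)+\Lambda(W,\rho)\big].\tag{6}$$

*Proof of Lemma 1.* Split the pilot sample in two. On the first part, let $\ell_i(b)$ be the empirical mean of $\log(1+e^{-2x_i\langle b,x\rangle})$, for $b_i=0$ and $\|b\|_1\le\alpha$. Symmetrization, contraction and bounded differences give, with probability at least $1-e^{-u}$,
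$$\sup_{i,b}|\ell_i(b)-E\ell_i(b)|\le\epsilon_0:=C\sqrt{(\log p+u)/n}.$$

Let $\vartheta$ minimize the convex function $\max_i[\ell_i(\vartheta_i)-\min_b\ell_i(b)]$ over $\Theta_\alpha$. Its value at $\theta$ is at most $2\epsilon_0$, so each row of $\vartheta$ has excess risk at most $4\epsilon_0$. The logistic loss is strongly convex on bounded intervals and $\Sigma\succeq cI$. Hence $\max_i\|W_i\|^2\le C\epsilon_0$.

Let $\hat\theta$ be $\vartheta$ plus the average of $\psi^\vartheta$ on the second part. We have $Eh_i^2\le C\epsilon_0$, $|\eta_i|\le C|h_i|$, and
$$|\Lambda(W,\rho)_{ij}-W_{ij}|\le C|W_{ij}|(|h_i|+|h_j|+|W_{ij}|).$$
By (6), each entry of $\hat\theta$ has bias at most $C\epsilon_0$. The entries of $\psi^\vartheta$ are bounded, so Hoeffding's inequality and a union bound finish the proof. ∎

## B Regularization Parameter

Apply Lemma 3, with $M_{ik}=1_{i=k}+|\vartheta_{ik}|$ and constant $\gamma$, to $g$, $x\circ a$ and $a$. The first two are centered. Centering $a$ in $\langle U,\Lambda(\vartheta,a)\rangle$ produces a linear form whose coefficient vector has norm at most $C\|U\|_F$, since $\|\vartheta_i\|\le1$. Hence, under any $P_\theta$ with $\theta\in\Theta_\alpha$,
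$$\|\langle U,\psi^\vartheta-E\psi^\vartheta\rangle\|_{L_q}\le Cq\|U\|_F,\qquad q\ge2.\tag{7}$$
Also, $g$ is sub-Gaussian and $\|\psi^\vartheta-gg^T\|\le C$ pointwise, so $\|E\psi^\vartheta\|\le C$.

Finally, Lemma 3 gives $\operatorname{sd}(x^TMx)\le C\|M\|_F$ for every matrix $M$. Thus, along segments in $\Theta_\alpha$,
$$\Big|\frac d{dt}E_{\theta+tM}F\Big|=\tfrac12|\operatorname{Cov}(F,x^TMx)|\le C\operatorname{sd}(F)\|M\|_F.\tag{8}$$
In particular, $\Sigma(\cdot)$ is $C$-Lipschitz in Frobenius norm.

*Proof of Lemma 2.* The divergence equals $\int_0^1t\operatorname{Var}_{\theta_2+t\delta^*}(x^T\delta^*x/2)\,dt$, which gives the upper bound. By (5), $\operatorname{Cov}_\theta(\langle\delta^*,\psi^\theta\rangle,x^T\delta^*x/2)=\|\delta^*\|_F^2$. Cauchy–Schwarz and (7) give the lower bound. ∎

*Proof of Theorem 1.* Put $N_k=\hat T_k-T_k$, $B=S_1-S_2$ and $U'=\Pi(S_1US_2)$. Then $\|B\|\le C$, $\|B\|_F\le C\|d\|_F$, and
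$$\langle U,\hat G-G\rangle=\langle U'-U'\hat T_2B,\,N_1\rangle-\langle U'+BT_1U',\,N_2\rangle .$$
By (7) and Bernstein's inequality, each fixed $A$ satisfies $|\langle A,N_k\rangle|\le C(\sqrt{q/m}+q/m)\|A\|_F$ with probability at least $1-2e^{-q}$. Apply this to both terms, conditioning on the second sample for the first term. It remains to bound $\|U'\hat T_2B\|_F$.

Let $Z\in\mathbb R^{m\times p}$ have as rows the values of $g$ on the second sample. Then $\|\hat T_2-Z^TZ/m\|\le C$. Applying (4) to the stacked rows gives $\|U'Z^T\|_F\le C\sqrt{m+q}\,\|U\|_F$. Applying (4) to $Z^Tv$, for $v$ in a $1/2$-net of the unit sphere of $\mathbb R^m$, gives $\|ZB\|\le C(\|B\|_F+\sqrt{m+q})$. Each bound holds with probability at least $1-e^{-q}$. Therefore
$$\|U'\hat T_2B\|_F\le C(1+q/m)(1+\|d\|_F/\sqrt m)\|U\|_F.\qquad∎$$

## C Curvature Condition

Throughout this section, $W\in\Theta_2$ and $|W|_\infty\le2\tau$. Hence $\|W\|\le2$ and $\|W_i\|^2\le4\tau$. Put
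$$W_k=\theta_k-\vartheta_k,\qquad V=W_1-W_2=\delta^*-d,\qquad \epsilon=\tau\|\delta^*\|_F+\sqrt\tau\|V\|_F .$$
We expand first the mean of the score and then the covariance matrix. In each expansion we control both the remainder and its change between the two models.

**Lemma 5.** *Let $\bar T_k=W_k+W_k\Sigma_kW_k$ and $Y_k=T_k-\Pi\bar T_k$. Then $\|Y_k\|\le C\tau$ and $\|Y_1-Y_2\|_F\le C\epsilon$.*

*Proof.* Fix any $\theta\in\Theta_\alpha$ and any $W$ as above, and use the notation of (6). Put $f=\rho-\mathbf 1$ and $\zeta=\eta-h$. Then $f$ is even, while $h$, $\zeta$ and $x\circ\rho$ are odd. By (6), $Y_k=Y(\theta_k,W_k)$, where
$$Y(\theta,W)=E_\theta\,\Xi,\qquad \Xi=\Pi(\zeta h^T+h\zeta^T+\zeta\zeta^T)+\Lambda(W,\rho)-W .$$
By (3), $\|h_i\|_{L_8}\le C\sqrt\tau$. Also $f_i=-2x_ih_i+O(h_i^2)$, and $|(W\Sigma)_{ii}|\le C\tau$ by Lemma 4. Hence
$$|Ef_i|\le C\tau,\qquad\|f_i\|_{L_4}\le C\sqrt\tau.\tag{9}$$

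**i. A recursion for fluctuations.** For a vector function $a$, let $s(a)$ be the least number such that, for all $v$ and $U$,
$$\operatorname{sd}\langle v,a\rangle\le s(a)\|v\|,\qquad \operatorname{sd}(\tilde a^TUh)\le s(a)\|U\|_F .$$
Suppose $a_i=\varphi(x_i,h_i)$ for a fixed smooth $\varphi$. Put $a^\circ_i=\partial_ia_i$ and $a'_i=\partial_h\varphi(x_i,h_i)$. We claim that
$$s(a)\le C\beta,\qquad\beta:=\max_i\big(\|a_i^\circ\|_{L_4}+|Ea'_i|+\|E[a'_ih]\|\big)+\sqrt\tau\,s(a')+\tau.\tag{10}$$
Taylor's formula gives $J_a=\operatorname{diag}(a^\circ)+\operatorname{diag}(a')W+\xi$ with $|\xi_{ik}|\le CW_{ik}^2$, so $\|\xi\|\le C\tau$. Thus
$$J_a^Tv=a^\circ\circ v+W(Ea'\circ v)+\xi^Tv+W(\tilde a'\circ v).\tag{11}$$
For deterministic $v$, the first three terms have $L_2$ norm at most $C\beta\|v\|$. The fourth has second moment at most $s(a')^2\sum_k\|W_k\circ v\|^2\le4\tau s(a')^2\|v\|^2$. By (3), $\operatorname{sd}\langle v,a\rangle\le C\beta\|v\|$.

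For the bilinear form, we bound the three terms of (2) in $L_2$.

- For $J_a^TUh$, use (11) with $v=Uh$. Since $\|v_i\|_{L_4}\le C\|U_i\|$, the first three terms are at most $C\beta\|U\|_F$. The fourth has coordinates $\tilde a'^T\operatorname{diag}(W_k)Uh$, whose variances sum to at most $4\tau s(a')^2\|U\|_F^2$. Its mean has norm at most $2\max_i\|E[a_i'h]\|\,\|U\|_F$.
- The term $WU^T\tilde a$ is at most $C\beta\|U\|_F$, by the linear bound just proved.
- The last term has squared norm at most $4\sum_k\|(J_a)_{\cdot k}\|^2\|(UW)_{\cdot k}\|^2$. Since $\|a_i'\|_{L_2}\le|Ea_i'|+s(a')$, we have $E\|(J_a)_{\cdot k}\|^2\le C\beta^2$.

Now (3) proves (10).

Lemma 3 gives $s(x\circ\rho)\le C$. For $a=f$ we have $a_i^\circ=-\sinh2h_i$ and $a'=-2x\circ\rho$, which has mean zero. Moreover,
$$\|E[x_i\rho_ih]\|\le\|W\Sigma_i^T\|+C\|f_i\|_{L_2}\le C\sqrt\tau,$$
because $\|\Sigma_i\|_1\le C$. For $a=\zeta$ we have $a_i^\circ=-\sinh^2h_i$ and $a'=f$, and $E[f_ih]=0$ by parity. Two applications of (10), together with (9), yield
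$$s(f)\le C\sqrt\tau,\qquad s(\zeta)\le C\tau.\tag{12}$$

**ii. Operator norm.** By (12), $\|E\zeta h^T\|+\|E\zeta\zeta^T\|\le C\tau$. By (9), $E\rho_i\rho_j=1+O(\tau)$, so $|E\Lambda_{ij}-W_{ij}|\le C\tau|W_{ij}|$. The map $\Pi$ at most doubles operator norms, so $\|Y\|\le C\tau$.

**iii. Dependence on $\theta$.** We show that $\operatorname{sd}\langle U,\Xi\rangle\le C\tau\|U\|_F$. The terms $\zeta h^T$ and $h\zeta^T$ are covered by (12). For $\zeta\zeta^T$, apply Lemma 3 with $\gamma_i=C(|h_i|+\tau)$ and $M_{ik}=1_{i=k}+|W_{ik}|$.

For the remaining term, write
$$\langle U,\Lambda\rangle=\rho^TU'\rho+(x\circ\rho)^TU''(x\circ\rho),\qquad |U'_{ij}|,|U''_{ij}|\le C|U_{ij}W_{ij}|.$$
Both matrices have Frobenius norm at most $C\tau\|U\|_F$, so Lemma 3 handles the centered quadratic forms. Centering $\rho$ leaves the linear form $\langle(U'+U'^T)E\rho,\tilde f\rangle$. Its coefficient vector has norm at most $C\sqrt\tau\|U\|_F$, and (12) supplies another factor $\sqrt\tau$.

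By (8), $Y$ is therefore $C\tau$-Lipschitz in $\theta$ in Frobenius norm.

**iv. Dependence on $W$.** Differentiate in the direction $V$, and put $v=Vx$. Then $\dot\zeta=f\circ v$, and the derivative of $\zeta h^T+h\zeta^T+\zeta\zeta^T$ is $\dot\zeta\eta^T+v\zeta^T$ plus its transpose. We have $E\|\dot\zeta\|^2\le C\tau\|V\|_F^2$ by (9). In general,
$$\|Eab^T\|_F^2\le E\|a\|^2\,\|Ebb^T\|.$$
With (12), the mean of this derivative thus has Frobenius norm at most $C\sqrt\tau\|V\|_F$. Also,
$$\dot\Lambda_{ij}-V_{ij}=V_{ij}\big(\rho_i\rho_je^{4W_{ij}x_ix_j}-1\big)-2(x_iv_i+x_jv_j)\Lambda_{ij}.$$
Its mean is at most $C\sqrt\tau|V_{ij}|+C|W_{ij}|(\|V_i\|+\|V_j\|)$ in absolute value. Hence $Y$ is $C\sqrt\tau$-Lipschitz in $W$. Together with iii, this proves the lemma. ∎

**Lemma 6.** *Let $\Gamma_k=\Sigma_k-S_k-S_kW_k\Sigma_k$ and $Q_k=W_k\Gamma_k$. Then $\|\Gamma_k\|\le C\tau$ and $\|Q_1-Q_2\|_F\le C\epsilon$.*

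*Proof.* Define $\mathcal K[M]_{ij}=\frac12\sum_{k,l}\kappa_{ijkl}M_{kl}$. Differentiating $E_zx_ax_b=\kappa_{ab}(z)+\kappa_a(z)\kappa_b(z)$ in the field gives
$$\kappa(x_{i_1},\dots,x_{i_l},x_ax_b)=\kappa_{Iab}+\sum_{I=I_1\sqcup I_2}\kappa_{I_1a}\kappa_{I_2b},\qquad I=(i_1,\dots,i_l).$$
Odd cumulants vanish. So when the model moves in the direction $M\in\mathbb S$,
$$\dot\Sigma=\Sigma M\Sigma+\mathcal K[M],\qquad \dot{\mathcal K}[W]=\Sigma M\mathcal K[W]+\mathcal K[W]M\Sigma+2\mathcal K[M\Sigma W]+N,\tag{13}$$
where $N_{ij}=\frac14\sum_{k,l,a,b}\kappa_{ijklab}W_{kl}M_{ab}$. Lemma 4 and the Schur test give $\|\mathcal K[W]\|\le C\tau$ and $\|N\|_F\le C\tau\|M\|_F$.

For any matrix $X$, column $j$ of $W\mathcal K[X]$ has norm at most $\sqrt\tau\sum_{i,k,l}|\kappa_{ijkl}X_{kl}|$. Cauchy–Schwarz and Lemma 4 then give
$$\|W\mathcal K[X]\|_F^2\le C\tau\sum_{i,j,k,l}|\kappa_{ijkl}|X_{kl}^2\le C\tau\sum_k\max_lX_{kl}^2 .$$
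Apply this with $X=V$, and with $X=M\Sigma W$, for which $|X_{kl}|\le2\sqrt\tau\|(M\Sigma)_k\|$. Using (13), we obtain
$$\|W\mathcal K[V]\|_F\le C\sqrt\tau\|V\|_F,\qquad\|W\dot{\mathcal K}[W]\|_F\le C\tau\|M\|_F.\tag{14}$$

Now take $(\vartheta,W)$ on the segment from $(\vartheta_2,W_2)$ to $(\vartheta_1,W_1)$. For $s\in[0,1]$, evaluate $\Sigma$ and $\mathcal K$ at $\vartheta+sW\in\Theta_\alpha$. Put $S=\Sigma(\vartheta)$, $\Gamma=(I-sSW)\Sigma-S$ and $Q=W\Gamma$. Then $\Gamma=0$ at $s=0$, and (13) gives
$$\partial_s\Gamma=\Gamma W\Sigma+(I-sSW)\mathcal K[W].$$
Gronwall's inequality gives $\|\Gamma\|\le C\tau$.

Multiply this equation on the left by $W$ and differentiate along the segment, writing a dot for this derivative. Here $\dot W=V$ and $\dot\vartheta=\delta^*-V$, so
$$\partial_s\dot Q=\dot QW\Sigma+Q\,(W\Sigma)^{\boldsymbol\cdot}-s(WS)^{\boldsymbol\cdot}\,W\mathcal K[W]+(I-sWS)\big(V\mathcal K[W]+W\mathcal K[V]+W\dot{\mathcal K}[W]\big).$$
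The derivatives of $W\Sigma$ and $WS$ have Frobenius norm at most $C(\|\delta^*\|_F+\|V\|_F)$. With (14), this gives $\|\partial_s\dot Q\|_F\le C\|\dot Q\|_F+C\epsilon$. Since $\dot Q=0$ at $s=0$, Gronwall's inequality gives $\|\dot Q\|_F\le C\epsilon$ at $s=1$. Integrate along the segment. ∎

*Proof of Theorem 2.* The claim about $\mathcal H$ follows from Lemma 4. Below, $O(\epsilon)$ refers to the Frobenius norm.

The diagonal entries of $\bar T_k$ are $O(\tau)$, so $\|T_k-\bar T_k\|\le C\tau$. Also $\tau\|S_1-S_2\|_F\le C\epsilon$. By Lemma 5,
$$G(d)=S_1\,\Pi\big[\bar T_1-\bar T_2-\bar T_1(S_1-S_2)\bar T_2\big]S_2+O(\epsilon).$$

Put $A_k=I+\Sigma_kW_k$. Then $\bar T_k=W_kA_k=A_k^TW_k$ and $S_kA_k^T=\Sigma_k-\Gamma_k$. Therefore
$$\bar T_1(S_1-S_2)\bar T_2=W_1\big[(\Sigma_1-\Gamma_1^T)A_2^T-A_1(\Sigma_2-\Gamma_2)\big]W_2 .$$
Substituting $W_1\Sigma_1=A_1^T-I$ and $\Sigma_2W_2=A_2-I$ gives the exact identity
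$$\bar T_1-\bar T_2-\bar T_1(S_1-S_2)\bar T_2=A_1^TVA_2-Z,\qquad Z=A_1^TW_1\Gamma_2W_2-W_1\Gamma_1^TW_2A_2.\tag{15}$$

Since $\|\Gamma_k\|\le C\tau$, we have $Z=A_1^TQ_2W_2-W_1Q_1^TA_2+O(\epsilon)$. Replacing every index $2$ by $1$ changes this by $O(\epsilon)$. This uses Lemma 6, $\|Q_k\|\le C\tau$, and $\|A_1-A_2\|_F\le C(\|\delta^*\|_F+\|V\|_F)$. The resulting matrix is zero, by (15) applied to two identical pairs. Hence $Z=O(\epsilon)$.

Next, $A_1^TVA_2=V+W_1\Sigma_1VA_2+V\Sigma_2W_2$. The diagonal of $V$ vanishes, and the rows of $W_k$ have norm at most $2\sqrt\tau$. So the diagonal of $A_1^TVA_2$ has norm at most $C\sqrt\tau\|V\|_F$, and dropping $\Pi$ costs $O(\epsilon)$. We conclude that
$$G(d)=(\Sigma_1-\Gamma_1)V(\Sigma_2-\Gamma_2^T)+O(\epsilon)=\Sigma_1V\Sigma_2+O(\epsilon).\qquad∎$$

## D Statistical Recovery

Condition on the pilots, on the event of Lemma 1. Then $\delta^*\in\mathcal B$, and Theorem 2 applies to every $d\in\mathcal B$. The sample size assumptions make $\tau$ as small as we need.

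*Proof of Theorem 3.* Set $L=1+2(\nu+1)/\mu$. Fix a grid value $q\ge w^2$, so that $\delta^*\in\mathcal B_q$.

**i. Local packings.** Let $F_r$ be the set of points of $\mathcal N_r$ within $5Lr$ of $\delta^*$. Choose $\bar d\in F_r$ with the largest value of $R$. Then $F_r-\bar d$ lies in the descent cone at $\bar d$ and in the ball of radius $10Lr$. Sudakov's inequality gives $r\sqrt{\log|F_r|}\le CLr\,w_R(\bar d)$. Hence $|F_r|\le e^{Cq}$.

**ii. Noise.** Consider the scales $r=2^{-j}\cdot4\sqrt p\ge L'\sqrt{q/n}$, $j\ge0$. At each one, apply Theorem 1 with confidence parameter $c_2n\min(1,r^2)$, where $c_2$ is small. We obtain
$$|\langle\hat G(d')-G(d'),U\rangle|\le r/2+\tau\|d'\|_F$$
for all distinct $d',d''\in F_r$, with $U=(d''-d')/\|d''-d'\|_F$. The total failure probability is at most
$$Ce^{Cq}\big(e^{-c_2L'^2q}+e^{-c_2n}\log p\big)\le Ce^{-q},$$
provided that $L'$ is large and $c_1$ is small.

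**iii. One step.** We show that $\|d-\delta^*\|_F\le2Lr$ throughout the loop. This holds initially, since $\mathcal B$ has diameter at most $4\sqrt p$.

Suppose it holds before a step. Then $\mathcal M\subseteq F_r$, and $\mathcal M$ contains a point $d^*$ within $r$ of $\delta^*$. By ii, Theorem 2 and the loop condition, every comparison in this step satisfies
$$|\langle\hat G(d')-\mathcal H(\delta^*-d'),U\rangle|\le r/2+C\tau\|d\|_F+C\sqrt\tau\,Lr\le r,$$
for $L'$ large and $\tau$ small. Hence $\Phi(d^*)\le(\nu+1)r$. For $d'\ne d^*$, taking $d''=d^*$ gives
$$\Phi(d')\ge\mu\|d'-d^*\|_F-(\nu+1)r.$$
The minimizer is therefore within $Lr$ of $\delta^*$, and the claim persists when $r$ is halved.

**iv. Adaptation.** At termination, $\delta^*\in I_q$ and $r<L'(\sqrt{q/n}+\tau\|\delta^*\|_F+2L\tau r)$. For small $\tau$, the radius of $I_q$ is thus at most $C(\sqrt{q/n}+\tau\|\delta^*\|_F)$.

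These conclusions hold for all grid values $q\ge w^2$ at once, with probability at least $1-Ce^{-u}$. The smallest such value satisfies $q^*\le2(w^2+u)\le c_1n$. Then $\hat q\le q^*$, so the output and $\delta^*$ both lie in $I_{q^*}$. ∎

*Proof of Theorem 4.* The batch used in round $j$ is independent of $d_j$. Apply Theorem 1 to each matrix in (A), with $q=D+u+j$, and note that $q/m_j\le Cj^3(D+u)/n\le Cj^3$. For $C_1$ large, with probability at least $1-Ce^{-u}$,
$$\langle\hat G(d_j)-G(d_j),\Delta\rangle\le\lambda_jR(\Delta)/2\quad\text{for all $j$ and all }\Delta\in\mathbb S.$$

Let $e_j=\|d_j-\delta^*\|_F$ and $\Delta=d_{j-1}-\delta^*$. The optimality condition for $d_{j-1}$, tested at $\delta^*$, gives
$$\|\Delta\|_F^2\le\Big\langle d_j-\delta^*+\frac{G(d_j)}\nu,\Delta\Big\rangle+\frac{\lambda_j}\nu\Big[\frac{R(\Delta)}2+R(\delta^*)-R(\delta^*+\Delta)\Big].$$
The bracket is nonpositive outside $E_r$, and at most $\frac32\Psi\|\Delta\|_F$ on $E_r$. By Theorem 2,
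$$e_{j-1}\le(1-\mu/\nu+C\sqrt\tau)\,e_j+C\tau\|\delta^*\|_F+C\lambda_j\Psi .$$

Put $\bar e=\Psi\sqrt{(D+u)/n}+\tau\|\delta^*\|_F$. Since $\Psi^2(D+u)\le n$, we have $\lambda_j\Psi\le Cj^7(\bar e+e_j/\sqrt n)$. For $n\ge C$, the quantity $J^7/\sqrt n$ is small, so
$$e_{j-1}\le\big(1-\mu/(2\nu)\big)e_j+Cj^7\bar e.$$
Iterating from $e_J\le2\|\delta^*\|_F$ gives $e_0\le C\bar e$.

Apart from convex programs, the only nontrivial computation is that of $S_k$. Under Dobrushin's condition, Glauber dynamics reaches total variation distance $\varepsilon$ in $O(p\log(p/\varepsilon))$ steps. Simulation therefore gives $S_k$ to any inverse-polynomial accuracy in polynomial time, with total failure probability at most $e^{-u}$. Computing each step to Frobenius accuracy $1/n$ adds $O(1/n)$ to the final error. ∎

## E Lower Bounds

*Proof of Theorem 5.* Set the model with more samples to $0$. Let $\delta^*$ range over the given matrices multiplied by $c\sqrt{D/n}$. For small $c$, the other model lies in $\Theta_\alpha$. By Lemma 2, the divergence between any two laws of the data is at most $D/4$. Fano's inequality gives the claim.

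For rank $k$, take a Gilbert–Varshamov family of $\lfloor p/2\rfloor\times\lfloor k/2\rfloor$ sign matrices. Repeat the columns to fill at least half of an off-diagonal block, symmetrize, and divide by $p$. ∎

*Proof of Theorem 6.* Use spins $x,y,z\in\{\pm1\}^k$, and leave all other spins free. The idea is that a hidden coupling to $(y,z)$ induces an interaction within $x$, and its strength differs between the two models.

**i. Base models.** The base energy of model 2 is $0$. The base energy of model 1 is as follows.

- In case (a), it is $\frac b{4k}\big(\sum_j(y_j+z_j)\big)^2$, with $1<b<\min(\alpha,2)$.
- In case (b), it is $b\sum_jy_jz_j$, with $b=\alpha/2$.

In case (a), Gaussian linearization represents model 1 through a latent field $h$ acting on all $y_j$ and $z_j$. Its density is proportional to $e^{-k\varphi(h)}$, where $\varphi(h)=h^2/b-2\log\cosh h$. In all other cases put $h=0$. Given $h$, the pairs $(y_j,z_j)$ are i.i.d., and
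$$M_h(t):=E[e^{t(y_j-z_j)}\mid h]=1+v\sinh^2t .$$
Here $v=1$ for model 2. For model 1, $v=\operatorname{sech}^2h$ in case (a), and $v=1-\tanh b$ in case (b).

When $v$ is constant, put $\bar v=v$. Otherwise put $\bar v=\operatorname{sech}^2h_*$, where $h_*>0$ solves $h_*=b\tanh h_*$. The points $\pm h_*$ are the only minima of $\varphi$ and are nondegenerate, so $\varphi(h)-\varphi(h_*)\asymp(|h|-h_*)^2$. In every case, therefore, $E(v-\bar v)^2\le C/k$. The values of $\bar v$ in the two models differ by a positive constant.

**ii. Two hypotheses.** Let $t=\epsilon\sum_ix_i/k$, with $\epsilon$ small.

- Under I, add $t\sum_j\sigma_j(y_j-z_j)$ to both energies, using one uniformly random $\sigma\in\{\pm1\}^k$.
- Under II, add $k\bar vt^2$ to each energy, using that model's own $\bar v$.

All these models lie in $\Theta_\alpha$, and their differences obey the stated norm bounds. The change under I does not depend on $\sigma$. It is at distance at least $c\epsilon^2$ from the change under II. These two changes span the required subspace. We now bound the total variation distance between the hypotheses, even when $h$ is revealed.

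**iii. The law of $(h,x)$.** Relative to the base law, its density is proportional to $e^\ell$ under I, for every $\sigma$, and to $e^{\ell'}$ under II. Here $\ell=k\log M_h(t)$ and $\ell'=k\bar vt^2$. Both lie in $[0,kt^2]$, and
$$|\ell-\ell'|\le kt^2|v-\bar v|+Ckt^4.$$
Under the base law, $\sqrt k\,t/\epsilon$ is sub-Gaussian and independent of $h$. Hence $E(e^{\ell/2}-e^{\ell'/2})^2\le C\epsilon^4/k$. Both normalizers are at least $1$, so the squared Hellinger distance is also at most $C\epsilon^4/k$. Over $N=n_1+n_2$ samples, this contributes at most $C\epsilon^2\sqrt{N/k}$ to the total variation distance.

**iv. The conditional law of $(y,z)$.** Condition on $(h_a,x_a)$ for all samples $a\le N$. Under I, $\sigma$ is still uniform. So under both hypotheses the $k$ columns $(y_{aj},z_{aj})_{a\le N}$ are independent. Since $\log M_h(t)=vt^2+O(t^4)$, the $\chi^2$ divergence of I from II on one column satisfies
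$$1+\chi^2=\frac12\prod_a\frac{M_{h_a}(2t_a)}{M_{h_a}(t_a)^2}+\frac12\prod_a\frac1{M_{h_a}(t_a)^2}\le\cosh\Big(2\sum_av_at_a^2\Big)e^{C\sum_at_a^4}\le e^{C(\sum_at_a^2)^2}.$$
By $KL\le\log(1+\chi^2)$ and Pinsker's inequality, the conditional total variation distance is at most $C\sqrt k\sum_at_a^2$. Under II, $Et_a^2\le C\epsilon^2/k$.

The total distance is therefore at most $C\epsilon^2N/\sqrt k$. This is at most $1/2$ for $\epsilon^2=c\min(1,\sqrt k/N)$. Le Cam's two-point argument completes the proof. ∎
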